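# Coherent quantile regression for residual life

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression models for residual life are fitted separately at several quantile levels and landmark times, and variation in the coefficients is read as variation in covariate effects. We determine when such a collection of regressions can be true. Suppose that the hazard is smooth and that one continuous covariate with a nondegenerate effect enters linearly. If the model holds at three landmarks for all quantiles within follow-up, with an arbitrary link at each landmark, then from the second landmark onward the failure time follows a single-index generalized odds-rate model. We identify all the resulting laws and links and show that two landmarks do not suffice in general. For the usual logarithmic link, two landmarks already force exponential regression. If that link is imposed on an interval of landmarks, no finite expansion of the covariates in splines or interactions changes this conclusion.

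## 1 Introduction

A patient who returns for a follow-up visit wants to know how much event-free time remains. Quantiles of residual life answer this question, and the lower ones can be estimated even under heavy censoring. Regressing them on covariates at each visit time, or *landmark*, promises a description of how risk factors act early and late in follow-up, and on short and long remaining lifetimes.

Jung et al. (2009) proposed a log-linear model for these quantiles. Other estimators and data structures were considered by Kim et al. (2012), Li et al. (2016), Bai et al. (2019) and Yu et al. (2025). Ma and Yin (2010) and Ma and Wei (2012) fixed the quantile level and let the coefficients vary with time. Our starting point is Kim et al. (2022), who developed an induced smoothing estimator and used it to trace coefficients over both levels and landmarks in a dental study. Software for such analyses is described by Kim et al. (2024).

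All residual quantiles are functionals of one conditional survival function, so regressions specified at different landmarks need not be compatible. Jewell and Nielsen (1993) raised the general issue of consistency between predictions made at different times. For mean residual life, Oakes and Dasu (1990) showed that proportional hazards and proportional mean residual lives together force a linear mean residual life. For quantiles, Gupta and Langford (1984) and Joe (1985) studied whether one or two residual quantile functions determine a distribution. Gelfand and Kottas (2003) ensured compatibility by inducing median residual life from an accelerated failure time model. To our knowledge, it has not been determined which distributions satisfy the regression model across levels and landmarks.

We solve this problem for arbitrary links. The model is meant to be a flexible alternative to proportional hazards and related transformation models, but at three landmarks it reduces to a subfamily of them. With the logarithmic link it reduces to a parametric model with constant hazard.

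Section 2 defines the model and a family that satisfies it. Section 3 states the results, and Section 4 gives examples showing their limits. Section 5 considers data analysis, and Section 6 concludes. Proofs are in the appendices.

## 2 Model and Coherence

### 2.1 Semiparametric quantile regression model

Let $T$ be a failure time, $X\in\mathcal X\subset\mathbb R^p$ a time-fixed covariate vector, and $\lambda(u\mid X)$ the conditional hazard. The $\tau$-th quantile of residual life at time $t$ is defined by

$$P\{T>t+\theta_\tau(t\mid X)\mid T>t,X\}=1-\tau .$$

Fix an end of follow-up $\nu\le\infty$. A *link* at $t$ is a $C^\infty$ function $g_t$ on $(0,\nu-t)$ with positive derivative. We say that the model *holds at* $t$ if

$$g_t\{\theta_\tau(t\mid X)\}=\beta^{(0)}(\tau,t)+X^\top\beta^{(1)}(\tau,t)\tag{1}$$

for all $\tau\in(0,1)$ and $X\in\mathcal X$ with $t+\theta_\tau(t\mid X)<\nu$. Nothing is assumed about the coefficient functions or about quantiles beyond follow-up. The model of Jung et al. (2009) and Kim et al. (2022) has $g_t=\log$.

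### 2.2 A coherent family

Let $B_\kappa(y)=(y^\kappa-1)/\kappa$ and $B_0=\log$. Let $H$ be smooth on $[t_1,\nu)$, with $H'>0$ and $H(t_1)=0$. Consider positive hazards of the form

$$\lambda(u\mid X)=\frac{H'(u)}{\sigma(X)+\rho H(u)},\qquad B_\kappa\{\sigma(X)\}=\alpha_0+X^\top\alpha,\qquad \rho(\kappa-1)=0. \tag{2}$$

The survival function from $t_1$ is $\{1+\rho H(u)/\sigma(X)\}^{-1/\rho}$. This is the generalized odds-rate form (Dabrowska and Doksum 1988). The limit $\rho=0$ gives proportional hazards, and $\rho=1$ gives proportional odds.

Put $s=-\log(1-\tau)$ and $\omega_\rho(s)=(e^{\rho s}-1)/\rho$, with $\omega_0(s)=s$. Integrating (2) gives

$$H\{t+\theta_\tau(t\mid X)\}-H(t)=\{\sigma(X)+\rho H(t)\}\,\omega_\rho(s).$$

Since $B_\kappa(\sigma\omega)=\omega^\kappa B_\kappa(\sigma)+B_\kappa(\omega)$, model (1) holds at every $t\in[t_1,\nu)$ with

$$g_t(\theta)=B_\kappa\{H(t+\theta)-H(t)\},\qquad \beta^{(1)}(\tau,t)=\omega_\rho(s)^\kappa\,\alpha. \tag{3}$$

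## 3 Structural properties

Let $t_0<t_1<t_2<\nu$. We use the following conditions.

- **C1.** $X=(x,w)$ with $x$ scalar, and for each possible $w$ the set $I_w=\{x:(x,w)\in\mathcal X\}$ is an open interval.
- **C2.** For each $w$, the cumulative hazard from $t_0$ is a finite $C^\infty$ function of $(x,u)\in I_w\times(t_0,\nu)$, and $\lambda>0$ there.
- **C3.** (a) For each $w$ and $0\le i<j\le2$, the probability $P(T>t_j\mid T>t_i,x,w)$ is not constant in $x$. (b) For some $w$, the hazard on $(t_2,\nu)$ depends on $x$.

The intervals $I_w$ may be arbitrarily short, and $w$ may be discrete, continuous or absent. Condition C3 says that $x$ matters between the landmarks and after the last one.

**Theorem 1.** *Assume C1–C3. If (1) holds at $t_0,t_1,t_2$, with any three links, then the hazard on $(t_1,\nu)$ has the form (2). The links at $t_1$ and $t_2$ are those in (3), up to increasing affine transformations.*

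Section 2.2 supplies the converse. In particular, from $t_1$ onward all residual quantiles rank subjects by the same index $X^\top\alpha$. No covariate effect can change sign, appear or disappear, and the relative sizes of the effects are fixed. Theorem 1 makes no claim about $(t_0,t_1)$, where only one of the regressions applies.

**Corollary 1.** *Suppose in Theorem 1 that all three links equal $B_{\kappa_0}$. Then $\kappa=\kappa_0$. The function $H$ is affine if $\kappa_0\ne-1$ and linear fractional if $\kappa_0=-1$. Thus residual life at $t_1$ has, up to $\nu$, a generalized Pareto law for the identity link and an exponential law for every $\kappa_0\neq\pm1$.*

For the logarithmic link, neither the third landmark nor C3 is needed.

**Theorem 2.** *Assume C1 and C2. If (1) holds with the logarithmic link at two landmarks $t_0<t_1<\nu$, then either the hazard on $(t_1,\nu)$ does not depend on $x$, or*

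$$\lambda(u\mid X)=\exp(-\alpha_0-X^\top\alpha),\qquad t_1<u<\nu .$$

The conclusion is stable under small errors and under passage to a fine grid of levels.

**Corollary 2.** *Let $X=x$ range over a bounded open interval $I$, and let $\nu<\infty$. Let $\mathcal H$ be a class of hazards for which $\log\lambda$ and each of its partial derivatives are bounded on $I\times(t_0,\nu)$, uniformly over $\mathcal H$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\lambda\in\mathcal H$ satisfies (1) with the logarithmic link to within $\delta$, at $t_0$ and $t_1$ and on a $\delta$-dense set of levels, then on $I\times(t_1,\nu)$ it is uniformly within $\varepsilon$ of one of the two forms in Theorem 2.*

One might hope to recover flexibility by adding splines or interactions. This fails for a model that is to be used throughout a period of follow-up.

**Theorem 3.** *Let $\mathcal X$ be connected and let $J$ be an open interval. Suppose that $\lambda$ is positive and $C^\infty$ in $u\in J$, and that $\lambda$ and $\partial\lambda/\partial u$ are continuous in $X$. Let $\phi$ be any map from $\mathcal X$ to a finite-dimensional Euclidean space. If*

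$$\log\theta_\tau(t\mid X)=\phi(X)^\top\beta(\tau,t)$$

*whenever $t$ and $t+\theta_\tau(t\mid X)$ lie in $J$, then on $J$ the hazard is a function of $X$ alone or of $u$ alone.*

The proofs are in Appendices A–C. Each landmark gives a family of quantile curves that is straight in its own time scale. When the scales coincide, this resembles the classical problem of rectilinear webs (Graf and Sauer 1924). Here the scales are unknown and may differ, and we argue directly. The curves lead to three Riccati equations, whose common solutions we classify locally by studying their poles. Two transversal families then propagate the local form to the whole region.

## 4 Examples

**Two landmarks do not suffice in Theorem 1.** Put $c=(t_1-t_0)/2$, and for $x>c$ let

$$\lambda(u\mid x)=\{x^2+(u-t_0)(u-t_1)\}^{-1/2}.$$

The inverse cumulative hazard $Q$ satisfies $Q''=Q-(t_0+t_1)/2$, and $Q'=x$ at both landmarks. Therefore

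$$\theta_\tau(t_0\mid x)=x\sinh s-c(\cosh s-1),\qquad \theta_\tau(t_1\mid x)=x\sinh s+c(\cosh s-1).$$

So (1) holds at both landmarks with the identity link, and $x$ affects the hazard at all times. On $(t_1,\nu)$, however, $1/\lambda$ is neither affine in $x$ nor a product of functions of $x$ and $u$. Hence (2) fails.

**One quantile level does not suffice.** Fix $\tau$ and a positive function $\theta$ such that $f(t)=t+\theta(t\mid X)$ is continuous and strictly increasing for each $X$. Let a continuous cumulative hazard $\Lambda$ increase strictly from $0$ to $s$ on $[0,f(0)]$, and extend it by $\Lambda\{f(t)\}=\Lambda(t)+s$. Its $\tau$-th residual quantile is $\theta$. This classical construction (Gupta and Langford 1984; Joe 1985) allows time-varying coefficients at a single level.

**A binary covariate does not suffice.** For the Weibull law $P(T>t\mid x)=\exp(-t^2e^{-2x})$,

$$\frac{\partial}{\partial x}\log\theta_\tau(t\mid x)=1+\frac{t}{(t^2+se^{2x})^{1/2}} .$$

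With continuous $x$, the log-linear model therefore holds only at $t=0$. With binary $x$ it is saturated and holds everywhere. The main simulation design of Kim et al. (2022) is of this second kind, so it cannot reveal the restriction.

## 5 Implications for data analysis

The dental analysis of Kim et al. (2022) uses the logarithmic link at 0, 1 and 2 years, with age entering linearly. Suppose that this model holds at 0 and 1 year for all quantiles within follow-up, that C1 and C2 hold, and that age has some effect after the first year. By Theorem 2, the slope vector is then the same at every level and at every landmark from 1 year onward. This includes the slopes of the binary covariates.

Consider, for example, the reported premolar coefficients at $\tau=0.1$, which are $0.910$ at 1 year and $-0.324$ at 2 years. Their difference reflects either sampling error or a failure of these assumptions. It cannot be a time-varying effect within the jointly specified model. Likewise, a test that rejects constancy of the slopes rejects that specification.

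## 6 Discussion

Linear quantile regression for residual life cannot, under our conditions, describe effects that change their direction or relative size across levels and landmarks. An analyst can commit to a single level, as in Ma and Wei (2012). Another option is to model the quantile process at a single landmark, as in Peng and Huang (2008), and to compute later residual quantiles from the fitted distribution. These will generally be nonlinear in the covariates. Separate fits also remain useful as working approximations, with inference that allows for misspecification.

Our results assume smooth hazards and time-fixed covariates, and Corollary 2 gives no rate. We have not settled whether two fixed quantile levels, imposed at all landmarks, are similarly restrictive.

## Appendix A. Proof of Theorem 1

Fix $w$, and write $I=I_w$ and $\lambda=\lambda(x,u)$. Subscripts $x,u,y$ denote partial derivatives. Define

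$$\Omega_j=I\times(t_j,\nu),\quad s_j=\int_{t_j}^u\lambda(x,t)\,dt,\quad D_j=\partial_xs_j,\quad G_j(u)=g_{t_j}(u-t_j),\quad \gamma_j=G_j''/G_j'.$$

Then $D_{j,u}=\lambda_x$, and $D_i-D_j=D_i(\cdot,t_j)$ depends only on $x$. Model (1) at $t_j$ says that

$$G_j(u)=a_j(s_j)+x\,b_j(s_j)\quad\text{on }\Omega_j,\tag{4}$$

where $b_j$ does not depend on $w$.

A *change of time scale* replaces $u$ by a smooth function of $u$ with positive derivative. Equation (4) and its consequences hold in any scale, with $\lambda=\partial_us_j$ and $\gamma_j$ recomputed in that scale.

**Lemma 1.** *Under (4), the level sets of $s_j$ in $\Omega_j$ are connected, and*

$$b_j(s_j)=-G_j'D_j/\lambda,\qquad \lambda^2D_{j,x}-2\lambda\lambda_xD_j+(\lambda_u-\gamma_j\lambda)D_j^2=0.\tag{5}$$

*If $D_j$ vanishes at $(x,u)\in\Omega_j$, it vanishes on $I\times\{u\}$.*

*Proof.* In the coordinates $(x,G_j)$, a nonempty level set lies in the intersection of a line with a rectangle. It is closed in that segment, and it is open in it by the implicit function theorem. It is therefore the whole segment.

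Write it as $u=U(x)$. Differentiating $s_j\{x,U(x)\}=\text{const}$ gives $U'=-D_j/\lambda$ and

$$D_{j,x}+2\lambda_xU'+\lambda_uU'^2+\lambda U''=0.$$

By (4), $G_j'U'=b_j$ and $U''=-\gamma_jU'^2$. This proves (5). If $D_j=0$ at a point, then $b_j=0$ and the segment is horizontal. ∎

Consequently, for $i<j$, the function $D_i-D_j$ vanishes either everywhere or nowhere. Under C3(a) it vanishes nowhere.

Call a point of $\Omega_1$ *regular* if, in some time scale, $\lambda$ is real analytic near the point and $\lambda_x$ is not identically zero near it.

**Lemma 2.** *Suppose that (4) holds for $j=0,1$, that $D_0-D_1$ never vanishes, and that a regular point exists. Then, in the time scale $G_0$, the functions $\lambda,s_0,s_1$ and $G_1$ are analytic throughout $\Omega_1$.*

*Proof.* Work near a regular point, in a scale where $\lambda$ is analytic. At fixed $u$, the second equation in (5) is an analytic ordinary differential equation for $D_j$. Together with $D_{j,u}=\lambda_x$, this shows that $D_j$, and hence $s_j$, is analytic. Moreover $D_j\not\equiv0$. At a suitable fixed $x$, (5) thus expresses $\gamma_j$ as a ratio of analytic functions of $u$. Being continuous, $\gamma_j$ is analytic. Hence $G_0$ and $G_1$ are analytic changes of time scale. It remains to show that every point is regular.

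Let $s$ be the value of $s_j$ at a regular point. By (4) and (5), $a_j$ and $b_j$ are analytic near $s$. In the scale $G_j$ we have $u=a_j(s_j)+xb_j(s_j)$ and $a_j'+xb_j'=1/\lambda>0$. The analytic implicit function theorem shows that $s_j$ is analytic near the entire level set $\{s_j=s\}\cap\Omega_1$. This set is connected, so all its points are regular by the identity theorem.

Since $D_0\ne D_1$, the pair $(s_0,s_1)$ is a local coordinate system. A coordinate box that contains one regular point therefore consists of regular points. As $\Omega_1$ is connected, all its points are regular. ∎

The next lemma is the main step.

**Lemma 3.** *Suppose that (4) holds for $j=0,1,2$ on a rectangle where $\lambda_x$, the $D_j$ and their pairwise differences do not vanish. Then one of the following holds on a smaller rectangle.*

*(a) $\lambda=H'(u)/\sigma(x)$, with $B_\kappa(\sigma)$ affine for some $\kappa$.*

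*(b) $G_0'/\lambda$ is an affine function of $(x,G_0)$.*

*(c) For some $i<j$, $\lambda$ is analytic in the scale $G_i$, and $(x-x_*)D_iD_j(G_i'/\lambda)^2$ is a nonzero constant for some real $x_*$.*

*Proof.* Indices are taken modulo 3, and we shrink the rectangle when needed. For $z_j=\lambda^2/D_j$, equation (5) and $D_{j,u}=\lambda_x$ give

$$z_{j,x}=\lambda_u-\gamma_j\lambda,\qquad z_{j,u}=\frac{2\lambda_u}{\lambda}z_j-\frac{\lambda_x}{\lambda^2}z_j^2.\tag{6}$$

Choose a smooth $y(x,u)$ with $y_x=\lambda$, and put $z=y_u$. The first equation gives

$$z_j=z+e_j,\qquad e_j=-\gamma_j(u)y+c_j(u).$$

Let $E_j=e_{j+1}-e_{j+2}$ and $E=E_0E_1E_2$. The $E_j$ are affine in $y$, sum to zero, and do not vanish on the rectangle.

Now take $(y,u)$ as coordinates. Differentiation in $u$ at fixed $x$ becomes $\mathcal T=\partial_u+z\partial_y$. Put $v=x_y=1/\lambda$ and $R=v_y/v=-\lambda_x/\lambda^2\ne0$. Then

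$$\mathcal T\log v=-z_y,\qquad \mathcal Tz_j=2z_yz_j+Rz_j^2.\tag{7}$$

Taking differences yields

$$\mathcal TE_j/E_j=2z_y+R(z_{j+1}+z_{j+2}).\tag{8}$$

Taking differences again yields

$$ER=-(\Delta z+q),\qquad \Delta=E_1E_{0,y}-E_0E_{1,y},\quad q=E_1E_{0,u}-E_0E_{1,u}.\tag{9}$$

Here $\Delta$ depends only on $u$, and both $\Delta$ and $q$ are invariant under cyclic relabeling. After shrinking, one of the following three cases holds throughout. A change of time scale multiplies $y$ and the $E_j$ by nonzero functions of $u$, so it does not affect which case holds.

**Case 1: $\gamma_0=\gamma_1=\gamma_2$.** Use the scale $G_0$, so that all $\gamma_j=0$. The $E_j$ then depend only on $u$. By (9) and (8), so do $R$ and $z_y+Rz$. Substituting $\log v=R(u)y+C(u)$ into (7) gives $R'y+C'+Rz+z_y=0$, so $R$ is constant.

In the coordinates $(x,u)$ this means $v=Rx+f(u)$. The first equation of (6) gives $z_j=f'/(Rv)+f_j(u)$. The second then becomes $f''/(Rv)=Rf_j^2-f_j'$. Since $v$ depends on $x$, we must have $f''=0$. This is (b).

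**Case 2: the $\gamma_j$ are not all equal, and $\Delta=0$.** The $E_j$ are proportional, nonconstant polynomials in $y$. Adding a function of $u$ to $y$, we may take their common root to be $0$. The $c_j$ then have a common value $c(u)$, and (9) gives $R=r(u)/y$ with $r\ne0$. Hence $\log v=r\log|y|+C(u)$, and (7) gives

$$z_y+rz/y=-r'\log|y|-C'.\tag{10}$$

Inserting (10) into (8) yields $z=2rc+f(u)y-2r'y\log|y|$ for some $f$. Substitute this back into (10). The coefficients of $1/y$ and $\log|y|$ give $c=0$ and $r'(1+2r)=0$. Thus $r$ is constant and $z=f(u)y$.

In the coordinates $(x,u)$ we now have $\lambda_u/\lambda=f(u)$, so $\lambda=H'(u)/\sigma(x)$. Differentiating $1/v_x=y/r$ in $x$ gives $\sigma\sigma''=-\sigma'^2/r$. This is (a), with $\kappa=1+1/r$.

**Case 3: $\Delta\ne0$.** No two $E_j$ are proportional. So $E$ has simple roots and degree $d\in\{2,3\}$ in $y$, and we may take $d$ constant. Relabel so that $E_0$ and $E_1$ are nonconstant, and use the scale $G_0$. Put

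$$P_j=vz_j=\frac{\lambda}{D_j},\qquad L_j=\frac1{D_{j+2}-D_{j+1}}=\frac{P_{j+1}P_{j+2}}{E_j}.\tag{11}$$

The $L_j$ depend only on $x$, and

$$\sum_j\frac1{L_j}=0,\qquad \frac{L_{j+1}L_{j+2}}{L_j}=\frac{(P_jE_j)^2}{E}.\tag{12}$$

*Step 1: $z$ is rational in $y$.* Let $A_j=E_j|E|^{-1/2}$. By (12), $P_jA_j$ depends only on $x$. By (8), $\mathcal TA_j=-(z_y+Rz_j)A_j$. The derivative of $P_jA_j$ with respect to $x$ is therefore

$$K_j=v^{-1}(vz_jA_j)_y=(e_jA_j)_y-A_{j,u}.$$

The ratio $K_j/A_j$ is rational in $y$. At the root $y_*(u)$ of $E_0$, its residue is $(e_0+y_*')/2$ for $j=0$ and $-(e_1+y_*')/2$ for $j=1$. These cannot both vanish, since $e_0-e_1=E_2\ne0$ there.

Hence some $K_j$ is a nonzero rational function times $|E|^{-1/2}$. It is nonconstant in $y$, because $E$ has simple roots. As $K_j$ depends only on $x$, we have $\mathcal TK_j=0$. On a smaller rectangle, $z=-K_{j,u}/K_{j,y}$ is thus rational in $y$, with coefficients smooth in $u$. By (9), the same holds for $R$.

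We may assume that the finitely many polynomials involved have constant degrees, and that their distinct complex roots are smooth in $u$ with constant multiplicities. To arrange this, first make the degrees constant, and then work near a value of $u$ where their product has the largest number of distinct roots. Equations (8) and (9) and the second equation of (7) are now identities of rational functions of $y\in\mathbb C$.

*Step 2: $x$ is a polynomial in $y$.* Suppose that $z$ has a pole of order $m$ at a finite point. By (9), $R$ has a pole there of order $m+1$ if $E$ vanishes at the point, and of order $m$ otherwise. Choose $j$ with $E_j\ne0$ at the point. The left side of (8) has a pole of order at most $m$, so the leading terms of $2z_y$ and $2Rz$ cancel. This forces $E\ne0$ at the point, $m=1$, and residue $1$ for $R$.

At a point where $z$ is finite, (7) shows that every $Rz_j^2$ is finite. The $z_j$ do not all vanish there, because the $E_j$ do not. So $R$ is finite there.

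Next suppose that $z$ grows like $y^m$ at infinity, with $m\ge2$. Summing (8) over $j$ gives $yR\to d/6-m$, whereas the second equation of (7) gives $yR\to-m$. This contradiction shows that $z=O(y)$. Also $\deg q\le d-1$, as one sees for $d=2$ by writing $q=E_2E_{1,u}-E_1E_{2,u}$. Thus (9) gives $R=O(1/y)$.

It follows that $R=\sum_{l=1}^N(y-y_l)^{-1}$, where $y_1(u),\dots,y_N(u)$ are the poles of $z$. Here $N\ge1$, because $R\neq0$. Consequently $v=x_y$ is a polynomial whose roots are simple and equal to the $y_l$, and $x$ is a polynomial in $y$ of degree $N+1$. Since $\mathcal Tx=0$, we have $x_u=-zv$, which is nonzero at each $y_l$. Every critical value $x\{y_l(u),u\}$ therefore has nonzero derivative in $u$. Hence

$$\text{no complex number is a critical value of }x(\cdot,u)\text{ for all }u\text{ in an interval.}\tag{13}$$

Finally, $P_j=e_jv-x_u$ is a polynomial in $y$ of degree at most $N+1$.

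*Step 3: the $L_j$ are proportional.* By (11), for each $u$ the function $L_j$ is a rational function of a branch of the inverse of $x(\cdot,u)$. So $L_j$ is algebraic, and its finite branch points are critical values of $x(\cdot,u)$. As $L_j$ does not depend on $u$, (13) shows that it has no finite branch points. It is therefore rational.

A finite pole of $L_j$ would give $L_j\{x(y,u)\}$ at least $N+1\ge2$ finite poles in $y$, counted with multiplicity. The right side of (11) has at most one. So each $L_j$ is a polynomial. For $j=0,1$, (11) gives $(N+1)\deg L_j\le2N+1$, so $L_0$ and $L_1$ are affine.

By (12), $L_0+L_1=-(P_2E_2)^2/E$, which is nonconstant because $E$ has simple roots. Let $x_*$ be its root. Since $L_0L_1=-L_2(L_0+L_1)$, both $L_0$ and $L_1$ vanish at $x_*$. Thus all three $L_j$ are nonzero constant multiples of $x-x_*$.

*Step 4: conclusion of Case 3.* By (12), $(P_jE_j)^2/E$ is a polynomial in $y$. As $E$ has simple roots, $P_jE_j=ES_j$ for a polynomial $S_j$, and $x-x_*$ is a constant multiple of $ES_j^2$. If $S_j$ had positive degree, $x_*$ would be a critical value for every $u$, contrary to (13). Hence $N=d-1$ and $P_j=S_j(u)E_{j+1}E_{j+2}$.

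If $d=3$, the identity $P_0-P_1=vE_2$ equates a polynomial of degree at most 2 with one of degree 3. So $d=2$ and $\gamma_1=\gamma_0=0$. Equation (8) for $j=2$ now reads $(P_0+P_1)_y=vE_{2,u}/E_2$. Its left side is constant in $y$, while $v$ has degree 1. Therefore $E_2$ is constant, and by (11)

$$P_0+P_1=f(u),\qquad P_0P_1=c(x-x_*)$$

for a constant $c\ne0$. Thus $P_0^2-fP_0+c(x-x_*)=0$. Along a level curve of $s_0$, (5) shows that $P_0$ is constant and $dx/du=-P_0$. Differentiating along the curve gives $f'=-c$. The distinct roots $P_0$ and $P_1$ are therefore analytic in $(x,u)$, and so is $\lambda=\{L_2(1/P_1-1/P_0)\}^{-1}$. Also $(x-x_*)D_0D_1/\lambda^2=1/c$. Restoring the original labels gives (c), because $\gamma_0=\gamma_1$ makes the two time scales affinely related. ∎

*Proof of Theorem 1.* Take $w$ as in C3(b). On some rectangle in $\Omega_2$ we have $\lambda_x\ne0$. Since $D_{j,u}=\lambda_x$, we may shrink it so that no $D_j$ vanishes. Lemma 3 applies, and each of its alternatives provides a regular point. By Lemma 2, analytic identities on the rectangle extend to $\Omega_1$. This includes identities involving $D_2=D_0-D_0(\cdot,t_2)$.

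Alternative (c) is impossible. Its identity would hold on $\Omega_1$, but as $u\downarrow t_j$ at fixed $x$, the factor $D_j$ tends to zero and the other factors stay bounded.

Under (a), the identities $(\log\lambda)_{xu}=0$ and $vv_{xx}=(1-\kappa)v_x^2$ extend to $\Omega_1$, where $v=1/\lambda$. They give (2) for this $w$, with $\rho=0$. Under (b), we obtain (2) with $\kappa=1$ and $H$ affine in $G_0$. In both cases normalize $H(t_1)=0$ and $H(t_2)=1$, and let $\alpha_1\ne0$ be the slope of $B_\kappa(\sigma)$ in $x$.

For $j=1,2$, both $G_j$ and $B_\kappa\{H-H(t_j)\}$ satisfy the second equation of (5), and $D_j\ne0$ on $\Omega_j$. They therefore have the same $\gamma_j$. Hence there are $\mu_j>0$ with

$$G_j=\mu_jB_\kappa\{H-H(t_j)\}+\text{const},\qquad b_j(s)=\mu_j\alpha_1\omega_\rho(s)^\kappa\ \text{ for small }s.\tag{14}$$

Now let $w$ vary. The functions $G_j$ and $b_j$ do not depend on $w$. As $b_2(s)\ne0$ for small $s$, C3(b) holds for every $w$. So (14) holds for every $w$, with parameters that might depend on $w$. The formula for $b_j$, together with $\rho(\kappa-1)=0$, shows that $\kappa$, $\rho$ and $\mu_1/\mu_2$ do not.

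If $\kappa=1$, then $G_1$ and the normalization determine $H$. If $\kappa\ne1$, the identity

$$G_1'/G_2'=(\mu_1/\mu_2)\{H/(H-1)\}^{\kappa-1}$$

determines $H$ on $(t_2,\nu)$. This fixes the constants in (14) for $j=1$, and hence $H$ on $(t_1,\nu)$. So $H$ does not depend on $w$ either.

Finally, apply (1) at $t_1$ with small $\tau$. By (14), $B_\kappa\{\sigma(X)\}$ agrees with an affine function on every finite subset of $\mathcal X$. It is therefore affine on $\mathcal X$. ∎

*Proof of Corollary 1.* Differentiating (14) gives

$$(u-t_j)^{\kappa_0-1}=\mu_j\{H-H(t_j)\}^{\kappa-1}H',\qquad j=1,2.$$

Letting $u\downarrow t_j$ shows that $\kappa=\kappa_0$. If $\kappa=1$, then $H$ is affine. Otherwise $H/(H-1)$ is proportional to $(u-t_1)/(u-t_2)$, so $H$ is linear fractional on $(t_2,\nu)$. This extends to $(t_1,\nu)$, where $H$ is analytic by (14). For such a function, $H/(u-t_1)$ is proportional to $(H')^{1/2}$. Thus $(H')^{(\kappa+1)/2}$ is constant, and $H$ is affine unless $\kappa=-1$. ∎

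## Appendix B. Proof of Theorem 2

Let $v=1/\lambda$. As a function of $s=-\log(1-\tau)$, the residual quantile at $t$ solves $d\theta/ds=v(x,t+\theta)$ with $\theta(0)=0$. Hence, with $v$ and its derivatives evaluated at $(x,t)$,

$$\log(\theta/s)=\log v+\tfrac12v_u\,s+\tfrac1{24}(v_u^2+4vv_{uu})\,s^2+O(s^3).\tag{15}$$

By an affine change of time, take $t_0=0$ and $t_1=1$. Fix a $w$ for which $\lambda_x\not\equiv0$ on $\Omega_1$. If there is none, the first alternative holds. If $D_0\equiv D_1$, then (5) would give $\gamma_0=\gamma_1$ at some point, whereas $\gamma_0=-1/u$ and $\gamma_1=-1/(u-1)$. So $D_0-D_1$ never vanishes.

By the model at $t_1$, the functions $\ell_0=-\log v$, $\ell_1=v_u$ and $\ell_2=v_u^2+4vv_{uu}$ are affine in $x$ at $u=1$. On that line,

$$\lambda=e^{\ell_0},\qquad\lambda_u=-\ell_1\lambda^2,\qquad\lambda_{uu}=(9\ell_1^2-\ell_2)\lambda^3/4.$$

Put $m=\ell_0'$ and $Z=\lambda^2/D_0$, which is smooth near $u=1$. Equations (6) for $j=0$ and equality of mixed derivatives give, at $u=1$,

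$$Z_x=\lambda-\ell_1\lambda^2,\qquad Z_u=-2\ell_1\lambda Z-mZ^2/\lambda,\qquad \partial_xZ_u=\lambda_{uu}+\lambda_u-\lambda.\tag{16}$$

**The case $m=0$ is impossible.** In this case the coefficients of $x^2$ in the last equation give $3\ell_1'^2=\tfrac94\ell_1'^2$, so $\ell_1$ is constant. Thus $u_*=1$ has the following property: on $I\times\{u_*\}$, $D_1=0$ and both $\lambda$ and $\lambda_u$ are constant.

Consider any $u_*$ with this property. By (6), $1/D_0(\xi,u_*)=A\xi+B$ for constants $A$ and $B$. By (5), the level curve of $s_0$ through $(\xi,u_*)$ is

$$x=\xi+(A\xi+B)h(u),\qquad h(u)=-\lambda(\cdot,u_*)\,u_*\log(u/u_*).$$

Near a point of $I\times\{u_*\}$, therefore,

$$D_0(x,u)=\frac1{(A\xi+B)(1+Ah)}=\frac1{Ax+B}.$$

This does not depend on $u$, so $D_1=0$ near that point. By Lemma 1, $D_1=0$ on $I\times[u_*,u_*+\delta)$ for some $\delta>0$.

Let $u^*$ be the supremum of the $u$ for which $D_1=0$ on $I\times[1,u]$. Then $u^*>1$, and $\lambda_x=0$ on $I\times[1,u^*)$. If $u^*<\nu$, it has the same property as $u_*$ by continuity, which contradicts its definition. So $\lambda_x\equiv0$ on $\Omega_1$, contrary to the choice of $w$.

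**The case $m\ne0$.** The first equation of (16) gives $Z=C+\lambda/m-\ell\lambda^2$, where $\ell$ is affine and $\ell'+2m\ell=\ell_1$. Both sides of the last equation are then sums of powers of $\lambda=e^{\ell_0}$ with polynomial coefficients in $x$, and such a representation is unique. The coefficient of $\lambda^{-1}$ gives $C=0$. The coefficient of $\lambda^2$ then gives $\ell_1+2\ell_1'/m=0$, so $\ell_1=\ell=0$.

Hence $D_0(x,1)=me^{\ell_0(x)}$. By (5), the level curve of $s_0$ through $(\xi,1)$ is $\log u=-m(x-\xi)$. It follows that $s_0=ue^{\ell_0(x)}+\text{const}$ near $u=1$, so $\lambda=e^{\ell_0(x)}$ there. Lemma 2 extends this identity to $\Omega_1$.

Now $b_1(s)=-m\ne0$ for small $s$, so the argument applies to every $w$. The hazard after $t_1$ is thus a function $\lambda(X)$. Since $\log\theta_\tau(t_1\mid X)=\log s-\log\lambda(X)$, model (1) makes $\log\lambda(X)$ affine. ∎

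*Proof of Corollary 2.* Otherwise there are counterexamples for a fixed $\varepsilon$ with $\delta\to0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly, with all derivatives, to a smooth positive hazard. Fix a landmark, a level, and three values of $x$ whose limiting quantiles fall before $\nu$. Approximating the level from the $\delta$-dense sets shows that the three limiting points $(x,\log\theta)$ are collinear. The limit therefore satisfies (1) at both landmarks, and Theorem 2 gives a contradiction. ∎

## Appendix C. Proof of Theorem 3

We use the following theorem of Ax (1971). *If $f_1,\dots,f_N$ are formal power series in one variable over $\mathbb C$, without constant terms and linearly independent over $\mathbb Q$, then the field $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

Let $V$ be the space of functions on $\mathcal X$ spanned by $1$ and the components of $\phi$. For each $t\in J$, every Taylor coefficient of $\log(\theta/s)$ at $s=0$ belongs to $V$. Indeed, this holds after restriction to any finite subset of $\mathcal X$, and $V$ is finite dimensional. By (15), $\log v(\cdot,t)$ and $v_u(\cdot,t)$ belong to $V$. Integration gives $v(\cdot,t)-v(\cdot,t')\in V$ for $t,t'\in J$. Consequently the functions $\log v(X,\cdot)$ and $v(X,\cdot)$, for $X\in\mathcal X$, span a finite-dimensional space of functions on $J$.

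Suppose that $\partial_u\log v(X,t_*)$ is nonconstant in $X$ for some $t_*$. By connectedness it takes an interval of values. For any $N$ we can therefore choose $X_1,\dots,X_N$ at which these values are linearly independent over $\mathbb Q$. Let $f_k$ be the Taylor series at $t_*$ of $\log\{v(X_k,\cdot)/v(X_k,t_*)\}$. The $f_k$ are linearly independent over $\mathbb Q$. However, all $f_k$ and $e^{f_k}$ lie in one finite-dimensional vector space that does not depend on $N$. For large $N$ this contradicts Ax's theorem. Hence $v(X,u)=c(X)v_0(u)$.

If $c$ is constant, the hazard depends only on $u$. Otherwise $c$ takes infinitely many values, so its powers are linearly independent and only finitely many of them lie in $V$. Let $Q$ be the inverse of an antiderivative of $1/v_0$. At the landmark $t=Q(r)$ we have $\theta=Q\{r+c(X)s\}-Q(r)$. Let

$$\Pi(r,h)=\sum_{k\ge0}\pi_k(r)h^k$$

be the Taylor series in $h$ of $\log[\{Q(r+h)-Q(r)\}/h]$. Then $\pi_k(r)c^k\in V$ for $k\ge1$. So $\Pi$ is a polynomial in $h$, of degree bounded in $r$.

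Applying $\partial_h-\partial_r$ to the formal identity $Q(r+h)-Q(r)=he^{\Pi}$ gives

$$Q'(r)\,e^{-\Pi}=1+h\,\partial_h\Pi-h\,\partial_r\Pi .$$

Thus $e^{-\Pi}$ is also a polynomial in $h$, which forces $\Pi$ to be constant in $h$. In particular $\pi_1=Q''/(2Q')=0$. Hence $v_0$ is constant, and the hazard depends only on $X$. ∎
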